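# On Stability Without Geometric Ergodicity in Parallel Server Networks: A Sharp Moment Threshold for Fastest-First Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krishnasamy, Arapostathis, Johari and Shakkottai studied how to learn the $c\mu$ rule in parallel server systems with Bernoulli arrivals and services. Their guarantee, a superpolynomially small queue-length error, assumes that the rule is geometrically ergodic. We ask how far this assumption can be weakened.

For static priority rules in which every queue ranks its servers from fastest to slowest, we find a sharp threshold in terms of the number $U$ of queues. A finite stationary moment of order $U-2$ implies geometric ergodicity, and for $U\ge3$ no smaller order does. Hence stability (positive recurrence with finite mean) implies geometric ergodicity for all such rules exactly when $U\le3$.

For the greedy form of the $c\mu$ rule, positive recurrence suffices for every $U$. In the absence of ties, this gives bounded regret on its entire stability region. For the max weight form, no moment suffices, already with 18 queues and on open sets of parameters for a fixed graph. In the stable counterexamples, no policy that must learn the identities of the servers can guarantee a superpolynomially small queue-length error.

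*MSC classification:* 60K25, 60J10, 68M20.

## 1. Introduction.

We study a discrete-time system with $U$ queues and $K$ servers. Queue $i$ has arrival probability $\lambda_i$ and holding cost $c_i$, and server $j$ completes one of its jobs with probability $\mu_{ij}$. A scheduler that does not know $\mu$ tries to imitate a benchmark rule that does.

Krishnasamy, Arapostathis, Johari and Shakkottai [10] pose this problem for all arrival rates at which the $c\mu$ rule is stable. Their parallel server theorem needs more, namely exponential tails for the busy periods of the benchmark. They prove that stability supplies such tails for *hierarchical* priority rules, in which the queues can be ordered consistently across servers. For other networks they give a sufficient condition.

Does stability always supply exponential tails, and if it does not, can the benchmark still be tracked? The answer depends on the rule. It even differs between the two descriptions of the $c\mu$ rule in [10], as a maximum weight matching (Algorithm 1 there) and as a static priority order on links (Section 5.3 there). We call these the *max weight* and *greedy* forms. Our contributions are as follows.

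1. **A sharp moment threshold.** Call a static priority rule *fastest-first* if each queue's links are ranked by decreasing rate. Under such a rule, either the system is geometrically ergodic or its busy period tail is at least of order $t^{-U/2}$. In the latter case the stationary moment of order $U-2$ cannot be finite. For every $U\ge3$, explicit $U\times U$ systems show that both exponents are optimal.

2. **The two forms of the $c\mu$ rule.** The greedy form is geometrically ergodic whenever it is positive recurrent, on every network. The max weight form has no moment threshold. For every $p$ we give an 18-queue system with a finite $p$th moment and a polynomial lower bound on its tail. This behavior survives small changes of the arrival rates, costs and positive service rates.

3. **The reach of the learning guarantee.** For the greedy form without ties, superpolynomial tracking and bounded regret hold on the whole stability region. In our stable counterexamples, superpolynomial tracking is impossible, even when only the labels of the servers are unknown. This lower bound concerns the queue-length error. We do not claim that cumulative regret is unbounded there.

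### 1.1. Related work.

Comparing a monotone system with partly saturated copies of itself goes back to Rao and Ephremides [14] and Szpankowski [17]. The closest general result is that of Borst, Jonckheere and Leskelä [2]. For monotone coupled queues in continuous time, they identify an open set of positive recurrent arrival rates and rule out positive recurrence outside its closure. They leave the boundary unclassified. We borrow their successive saturation scheme. The tail dichotomy, its sharp exponent, and the boundary behavior are what we add.

Zero-drift walks in a quadrant are treated in [1, 4], whose method of homogeneous Lyapunov functions we use. Popov [13] recently showed that a Jackson network with critical nodes and no overloaded node is null recurrent if there are at most two critical nodes, and transient otherwise. In our examples, additional critical queues instead make positive recurrence possible.

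Gamarnik and Meyn [6] gave a stable multiclass network without exponential tails. It uses routing, zero service times and a specially designed randomized policy, and all its moments are finite. Our systems have no routing and have an infinite moment. The max weight example draws on three known ideas: oscillation by cyclic inhibition [3, 15], random branching of fluid paths [8], and power laws from random products [9]. For other work on the cost of learning service rates, see [5, 16].

### 1.2. Organization of the paper.

Section 2 defines the model. Section 3 treats fastest-first rules, Section 4 the max weight rule, and Section 5 learning. The longer proofs are in Appendices A–C.

## 2. Problem Setting.

### 2.1. The parallel server system.

Throughout, $\lambda_i\in(0,1)$, $\mu_{ij}\in[0,1)$ and $c_i>0$. A pair $(i,j)$ is a *link* if $\mu_{ij}>0$, and every queue has a link. A schedule matches servers to distinct jobs, several of which may belong to one queue. We write $|q|$ for the $\ell_1$ norm. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

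Let $r_{i,1}\ge r_{i,2}\ge\cdots$ be the rates of the servers given to queue $i$, padded with zeros. As in the analysis in [10], we couple systems job by job:

$$Q_i(t+1)=A_i(t)+\sum_{n\le Q_i(t)}\mathbf 1\{\xi_{i,n}(t)>r_{i,n}\}.\tag{1}$$

Here $A_i(t)$ is Bernoulli$(\lambda_i)$, $\xi_{i,n}(t)$ is uniform on $(0,1)$, and all these variables are independent.

Each rule below uses some link in every nonzero state, so $Q$ is irreducible and aperiodic. Let $P$ be its kernel, $\tau$ its return time to $0$, and $\pi$ its stationary law when one exists.

**Definition 2.1.** A rule is *stable* if $Q$ is positive recurrent and $\pi(|q|)<\infty$. It is *geometrically ergodic* if $\mathbb E_0e^{\theta\tau}<\infty$ for some $\theta>0$.

From $0$, the chain reaches $q$ before returning with probability at least $e^{-C|q|}$. Geometric ergodicity is therefore equivalent to

$$\mathbb E_qe^{\theta\tau}\le Ce^{C|q|}\quad\text{for all }q,\tag{2}$$

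which in turn is equivalent to the busy period hypothesis of [10, Theorem 5.1].

We use two standard criteria [12, Theorems 14.0.1 and 15.0.1]. Let $F$ be a finite set. If $PV\le V-f+C\mathbf 1_F$ with $V\ge0$ finite and $f\ge1$, the chain is positive recurrent and $\pi(f)<\infty$. If $PV\le(1-\kappa)V+C\mathbf 1_F$ with $V\ge1$ finite, it is geometrically ergodic.

### 2.2. Scheduling rules.

A *static priority rule* scans the links in a fixed order. It takes link $(i,j)$ if server $j$ is still free and queue $i$ still has an unassigned job. The rule is *fastest-first* if the links of each queue appear in order of nonincreasing rate.

The *weight* of a link is $c_i\mu_{ij}$. The *greedy $c\mu$ rule* scans by nonincreasing weight, so it is fastest-first. The *max weight $c\mu$ rule* chooses a schedule of maximum total weight. An instance has *no ties* if links sharing a queue or a server have different weights. This is the assumption $\varDelta>0$ of [10].

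### 2.3. Learning.

A learning policy observes the arrivals and the outcomes of its own assignments. Its queue lengths $Q$ and those of the benchmark, $Q^*$, start equal and are driven by the same variables in (1). Its *queue-length error* is
$$\mathcal E(t)=\mathbb E\,|Q(t)-Q^*(t)|.$$
Its regret $\sum_{t\le T}\mathbb E\,c\cdot(Q(t)-Q^*(t))$ is bounded whenever $\mathcal E$ is summable.

## 3. A Moment Threshold—Fastest-First Rules.

### 3.1. A lower bound on non-exponential tails.

**Theorem 3.1.** *Suppose that a fastest-first rule on $U$ queues is not geometrically ergodic. Then:*

1. *$\mathbb P_0(\tau>t)\ge\kappa t^{-U/2}$ for all $t\ge1$.*
2. *If the chain is positive recurrent, then $\pi(|q|\ge x)\ge\kappa x^{2-U}$ for all $x\ge1$.*
3. *The chain becomes transient if every arrival rate is strictly increased.*

**Corollary 3.1.** *A positive recurrent fastest-first rule is geometrically ergodic if $U\le2$, or if $U\ge3$ and $\pi(|q|^{U-2})<\infty$. In particular, stability implies geometric ergodicity when $U\le3$.*

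We first extend the monotonicity property that [10] notes for rules with a common order on the queues.

**Lemma 3.1.** *Under a fastest-first rule, $q\le q'$ and $n\le q_i$ imply $r_{i,n}(q)\ge r_{i,n}(q')$. Hence (1) is nondecreasing in $Q(t)$, $A(t)$ and $\xi(t)$. Under the greedy $c\mu$ rule, the total scheduled weight $W(q)$ is also nondecreasing in $q$.*

*Proof.* Run the scans for $q$ and $q'$ together. We claim that at each step, every server busy for $q$ is busy for $q'$, and no queue has more unassigned jobs for $q$ than for $q'$.

Suppose that only the $q$-scan takes $(i,j)$. Then $j$ was already busy for $q'$. Suppose that only the $q'$-scan takes it. Then queue $i$ had no unassigned job for $q$. The claim persists in both cases, and clearly also when the scans agree.

Thus, while queue $i$ has an unassigned job in the $q$-scan, it takes every link that it takes in the $q'$-scan. Its $n$th link therefore comes no later and is no slower. The claim also shows that each server used for $q$ is taken no later for $q'$. For the greedy rule, it then carries at least as much weight. ∎

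For $S\subset[U]$, let $Q^S$ be the chain of queues outside $S$, started empty, when the queues in $S$ are frozen at length $K$. The rule cannot distinguish lengths of $K$ or more. For $i\in S$, put

$$Z_i(t)=\sum_{s<t}\Bigl(A_i(s)-\sum_{n\le K}\mathbf 1\{\xi_{i,n}(s)\le r_{i,n}(Q^S(s))\}\Bigr).$$

Call $S$ *admissible* if the return time of $Q^S$ to its empty state has an exponential moment. In that case $d_i(S)=\lim Z_i(t)/t$ exists. A *core* is an admissible $S$ with $d_i(S)\ge0$ for all $i\in S$.

**Lemma 3.2.** *If $S$ is admissible and $d_i(S)<0$, then $S\setminus\{i\}$ is admissible.*

The set $[U]$ is trivially admissible, so a core exists. An empty core means geometric ergodicity. In a nonempty core, each queue stays long for time $t$ with probability at least of order $t^{-1/2}$. Monotonicity makes these events positively correlated, which explains the exponent $U/2$. Appendix A proves Lemma 3.2 and Theorem 3.1.

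### 3.2. Sharpness.

**Theorem 3.2.** *Let $U\ge3$ and $0<p<U-2$. There is a $U\times U$ system with a positive recurrent fastest-first rule that is not geometrically ergodic and satisfies*
$$\pi(|q|^p)<\infty,\qquad \mathbb E_0\tau^{1+p/2}<\infty .$$

In the example, each queue loads its own server critically. When a queue empties, its server gives another queue far more help than the empty queue loses.

*Proof.* Put $\alpha=p+2$ and $\gamma=\alpha/U<1$. Choose $\eta>0$ with $\gamma(1+U\eta)^2<1$. Let $R=3(1+\eta)/\eta$ and $s_i=(2R)^{i-U-1}$, and set

$$\lambda_i=\mu_{ii}=s_i^2,\qquad \mu_{ij}=Rs_is_j\quad(i\ne j).$$

First scan the links with $i\le j$, by decreasing $j$ and, for equal $j$, by decreasing $i$. Then scan the remaining links by decreasing $j$. Each queue sees the servers in the order $U,\dots,1$. Since $Rs_{i-1}<s_i<Rs_{i+1}$, the rule is fastest-first.

When all queues are nonempty, server $i$ serves queue $i$. The coordinates then move as independent symmetric lazy walks, with variances $\sigma_i^2=2s_i^2(1-s_i^2)$. They all stay positive for time $t$ with probability at least $\kappa t^{-U/2}$, so the chain is not geometrically ergodic.

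Note that $s_i\le\sigma_i\le2s_i$. Define

$$x_i=q_i/\sigma_i,\qquad y_i=x_i+\eta\sum_kx_k,\qquad V=\prod_iy_i^{\gamma}.$$

The function $V$ is homogeneous of degree $\alpha$. It is smooth and positive on the closed orthant minus the origin. Write $y=Bx$ and $w_i=1/y_i$. The matrix $B$ is symmetric with largest eigenvalue $1+U\eta$, and $(B^2)_{ii}\ge1$. Differentiating in $x$ gives

$$\partial_iV=\gamma V\Bigl(w_i+\eta\sum_kw_k\Bigr),$$

$$\sum_i\partial_i^2V=V\Bigl(\gamma^2w^{\mathsf T}B^2w-\gamma\sum_i(B^2)_{ii}w_i^2\Bigr)\le-\kappa|q|^{\alpha-2}.$$

If all queues are nonempty and $|q|$ is large, Taylor's formula therefore gives $PV-V\le-\kappa|q|^{\alpha-2}$.

Now suppose that some queue is empty and $|q|\ge U$. Every server is busy, and the set $J$ of servers $j$ that serve a queue $k(j)\ne j$ is nonempty. The first-order term of $PV-V$ is

$$\sum_{j\in J}\Bigl(\frac{s_j^2}{\sigma_j}\partial_jV-\frac{Rs_js_{k(j)}}{\sigma_{k(j)}}\partial_{k(j)}V\Bigr)\le\sum_{j\in J}s_j\Bigl(\partial_jV-\frac R2\partial_{k(j)}V\Bigr).$$

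The ratio of any two partial derivatives is at most $(1+\eta)/\eta=R/3$. So this term is at most $-\kappa|q|^{\alpha-1}$, while the remainder is $O(|q|^{\alpha-2})$.

Hence $PV-V\le-\kappa|q|^p$ outside a finite set $F\ni0$. This proves positive recurrence and $\pi(|q|^p)<\infty$.

The same inequality reads $PV\le V-\kappa V^{1-2/\alpha}$. By concavity in $V$, the process $(V(Q(t))^{2/\alpha}+2\kappa t/\alpha)^{\alpha/2}$ is a supermartingale until $F$ is hit. Return times to $F$ thus have a finite moment of order $\alpha/2$. The number of such returns before $\tau$ has a geometric tail, so the same holds for $\tau$. ∎

**Remark 3.1.** Take $U\ge4$ and $p=1$, and scale the arrival vector to $\rho\lambda$. By Lemma 3.1, the stationary mean queue length is bounded over $\rho\le1$. By Theorem 3.1, the system is transient for $\rho>1$. The system thus loses stability without its mean queue length diverging first.

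### 3.3. The greedy $c\mu$ rule.

**Theorem 3.3.** *On every network, the greedy $c\mu$ rule is geometrically ergodic if it is positive recurrent.*

*Proof.* Suppose that $Q$ is positive recurrent and has a nonempty core $S$. A positive recurrent queue has long-run service rate equal to its arrival rate. So the time average of $W(Q)$ is $c\cdot\lambda$, and that of $W(Q^S)$ is
$$c\cdot\lambda-\sum_{i\in S}c_id_i(S)\le c\cdot\lambda .$$
Start $Q$ at $0$. Lemma 3.1 gives $W(Q(t))\le W(Q^S(t))$ at all times. Whenever $Q(t)=0$, the difference is at least the smallest link weight. Such times have density $\pi(0)>0$, which is a contradiction. ∎

## 4. No Moment Threshold—The Max Weight $c\mu$ Rule.

**Theorem 4.1.** *For every $p\ge1$ there is an instance with 18 queues and no ties in which the max weight $c\mu$ rule is positive recurrent and $\pi(|q|^p)<\infty$, but for some $\beta<\infty$ and all $x\ge1$,*
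$$\pi(|q|\ge x)\ge\kappa x^{-\beta},\qquad\mathbb P_0(\tau>x)\ge\kappa x^{-\beta}.$$
*The same holds after any sufficiently small perturbation of $\lambda$, $c$ and the positive entries of $\mu$. The number of servers depends on $p$.*

The max weight rule is not monotone: taking a server away from a job can push that job onto a faster one. We use this to let a long queue speed up the service of another queue. The network is described below and analyzed in Appendix B.

### 4.1. Four main queues.

The main queues are $u,v,a,b$, with growth rates $g_u=g_v=g_a=1$ and $g_b=132$. They are joined by seven arcs.

| arc $e$ | $v\to u$ | $a\to v$ | $b\to v$ | $u\to a$ | $b\to a$ | $u\to b$ | $a\to b$ |
|---|---|---|---|---|---|---|---|
| strength $k_e$ | 3 | 3 | 12 | 3 | 4 | 134 | 135 |

Let $T$ be a large integer, let $M=T^2$, and let $H\ge3M$ be an integer. Each arc has height $h_e=M$, except that $h_{b\to a}=H$.

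The drift of a main queue $w$ will be roughly proportional to $g_w$ minus the strengths of the incoming arcs whose sources are long. A backlog then travels from $u$ to $v$, next to one of $a$ and $b$, and back to $u$. The route through $a$ multiplies it by about $1/8$, and the route through $b$ by about $3$. A large $H$ makes the second route unlikely, but its probability does not vanish as the backlog grows.

### 4.2. Realizing an arc.

Each arc has two auxiliary queues, a *gate* and a *rival*, both with arrival probability $1/4$. It also has four servers, with the following rates. The number $\zeta>0$ is chosen last.

| | input | middle | output | spare | cost |
|---|---|---|---|---|---|
| gate | $\zeta$ | $1/3$ | $1/2$ | 0 | $1$ |
| rival | 0 | $\zeta$ | 0 | $1/2$ | $\frac1{3\zeta}-\frac12$ |

The source of the arc will be linked to the input server, and its target to the output server. Say that the gate is *diverted* if it has exactly two jobs, the rival has at least two, and the source leaves the input server free.

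Consider the following *ideal* version of this pair of queues. The rival is a single-server queue of rate $1/2$. The gate's first job is served at rate $1/2$, and its second at rate $1/3$ unless the gate is diverted, in which case the second job is not served. Let $\theta_0$ be the stationary probability that the gate is nonempty when the input server is always free. Let $\theta_1$ be this probability when it is never free.

Under (1), the gate's next length is nondecreasing in its present length, and freeing the input server can only increase it. With positive probability, diversion keeps the gate nonempty when it would otherwise have emptied. Hence $\theta_0>\theta_1$.

Each main queue $w$ has cost $1$ and the following parameters.

* On the output server of an incoming arc $e$, its rate is $m_e=\delta k_e/(\theta_0-\theta_1)$.
* Its arrival probability is $\lambda_w=\delta g_w+(1-\theta_0)\sum_{e\text{ into }w}m_e$.
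* It has $2H+1$ further links with distinct rates, all below every $m_e$. For each outgoing arc $e$, the one of rank $2h_e$ or $2h_e+1$ leads to the input server of $e$. The others lead to private servers.

Fix $\delta>0$ so that all $m_e<1/6$ and all $\lambda_w<1$. Call the further links, and the links of rate $\zeta$, *slow*. Choose their rates to sum to at most $T^{-2}$. Take $\zeta$ below every positive rate of a main queue, and below every difference between two rates of its links. There are $4+2\cdot7=18$ queues and no ties.

**Lemma 4.1.** *In every state, the max weight rule uses a unique set of links, given as follows.*

1. *A nonempty gate takes its output server, and a nonempty rival takes its spare server.*
2. *Each main queue takes its fastest remaining links, as many as it can.*
3. *A gate with two or more jobs takes the middle server unless it is diverted. A gate that is diverted or has a third job takes the input server if it is free. A rival's second job takes the middle server if the gate does not.*

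*Proof.* Moving a gate job to the output server gains at least $1/2-1/3-m_e>0$. The spare server is private and is the rival's fastest. This proves 1.

Moving a main queue's job to a faster remaining link, or assigning an idle job, gains more than $\zeta$. It evicts at most one job, of weight $\zeta$. This proves 2.

The remaining choices are separate for each arc. The rival's weight on the middle server is $1/3-\zeta/2$. This is less than $1/3$, but exceeds $1/3$ once the gate's weight $\zeta$ on the input server is added. This proves 3. ∎

## 5. Consequences for Learning.

### 5.1. The greedy rule can be learned on its whole stability region.

We use the conditional exploration scheme of [10], with simpler thresholds. In slot $t$, if some queue–server pair has been tried fewer than $t^{1/3}$ times, the policy explores with probability $t^{-1/2}$. To explore, it schedules one uniformly random pair, provided that the queue has a job. In every other slot it scans all pairs by nonincreasing $c_i\hat\mu_{ij}$, where $\hat\mu_{ij}$ is the empirical mean (zero for an untried pair).

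**Theorem 5.1.** *Suppose that there are no ties and that the benchmark is a positive recurrent greedy $c\mu$ rule. From any initial state, this policy has $\mathcal E(t)=o(t^{-k})$ for every $k$. In particular, its regret is bounded.*

The proof, in Appendix C, follows the plan of [10]. Lemma 3.1 and Theorem 3.3 provide the two properties that the plan needs.

### 5.2. A lower bound for every policy.

Now let the policy know the instance and the benchmark up to a relabeling of the servers. The benchmark is relabeled along with the servers, so the chain $Q^*$ is the same for all labelings.

**Theorem 5.2.** *Suppose that the benchmark is positive recurrent and $\pi(|q|^p)=\infty$ for some $p>1$. Suppose also that it gives every job a link in every state in $\{0,1\}^U$, and that no row of $\mu$ is constant. Then for every policy there are a labeling and an initial state in $\{0,1\}^U$ for which*
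$$\sum_tt^{p-1}\mathcal E(t)=\infty .$$

One wrong assignment leaves the learner unsure of the benchmark's state. A heavy-tailed chain forgets this uncertainty slowly.

*Proof.* Suppose that the sum is always finite. Let $Q^y$ be the benchmark chain started at $y$.

Fix $y\in\{0,1\}^U$ with $y_i=1$, and let $r^*>0$ be the rate that the benchmark gives this job. The policy's first schedule has the same law under all labelings. Fix a schedule of positive probability, and choose the labeling so that it gives the job a rate $r\ne r^*$. This is possible because row $i$ is not constant.

Consider the event that this schedule is used, nothing arrives, and every other job fails in both systems. It has positive probability and is independent of $\xi=\xi_{i,1}(0)$. There are two intervals of values of $\xi$ with the same outcome for the learner and different outcomes for the benchmark. They are $(r,r^*)$ and $(r^*,1)$ if $r<r^*$, and $(0,r^*)$ and $(r^*,r)$ otherwise.

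Given all other randomness, the learner has the same trajectory on both intervals. The benchmark moves to $y$ on one and to $y-e_i$ on the other. The triangle inequality gives

$$\mathcal E(t+1)\ge\kappa\,\mathbb E|Q^y(t)-Q^{y-e_i}(t)|.$$

Removing jobs one at a time, we find that $\omega(t)=\max_{y\in\{0,1\}^U}\mathbb E|Q^y(t)-Q^0(t)|$ satisfies $\sum_t t^{p-1}\omega(t)<\infty$.

One step from $0$ ends in $\{0,1\}^U$. So $|P^{s+1}f(0)-P^sf(0)|\le\omega(s)$ for every 1-Lipschitz $f$. Apply this to bounded truncations of $f(q)=(|q|-Ut)^+$, for which $P^tf(0)=0$. This gives

$$\pi\bigl((|q|-Ut)^+\bigr)\le\sum_{s\ge t}\omega(s).$$

Multiplying by $t^{p-2}$ and summing over $t\ge1$ yields $\pi(|q|^p)<\infty$, a contradiction. ∎

Both of our constructions satisfy the hypotheses of Theorem 5.2.

**Corollary 5.1.** *For each $U\ge4$ there is a stable fastest-first benchmark against which every policy has $\sum_t t^{U-3}\mathcal E(t)=\infty$ for some labeling and initial state. There are also a stable max weight $c\mu$ benchmark and a finite $k$ for which the same holds with $t^k$ in place of $t^{U-3}$.*

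Thus the hypothesis behind the superpolynomial error bound of [10, Theorem 5.1] cannot be weakened to stability for the max weight rule, whatever the learning algorithm.

## Appendix A. Proofs of Lemma 3.2 and Theorem 3.1.

For an admissible $S$, let $0=t_0<t_1<\cdots$ be the times at which $Q^S$ is empty. Put $L_m=t_m-t_{m-1}$ and $X_m=Z_i(t_m)-Z_i(t_{m-1})$. The pairs $(L_m,X_m)$ are i.i.d. with exponential moments, and $\mathbb EX_m=d_i(S)\,\mathbb EL_m$.

*Proof of Lemma 3.2.* By Lemma 3.1, the coordinates of $Q^{S\setminus\{i\}}$ other than $i$ lie below $Q^S$. They therefore vanish at each $t_m$. So $Y_m=Q_i^{S\setminus\{i\}}(t_m)$ is a Markov chain.

While queue $i$ has at least $K$ jobs, its increments are at most those of $Z_i$. It never gains more than one job per slot. Hence
$$Y_m\le\max\{Y_{m-1}+X_m,\;K+L_m\}.$$
Since $\mathbb EX_m<0$, for small $\theta$ we have $\mathbb E[e^{\theta Y_m}\mid Y_{m-1}]\le(1-\kappa)e^{\theta Y_{m-1}}+C$.

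The chain $Y$ is irreducible. Indeed, $d_i(S)<0$ means that queue $i$ is served in some state of $Q^S$. By Lemma 3.1 it is then served whenever it is the only nonempty unfrozen queue, so $Y$ can decrease from any positive value. It can also increase by one.

Thus the return time $N$ of $Y$ to $0$ has an exponential tail. So does $t_N$, because $\mathbb P(t_N>t)\le\mathbb P(N>m)+\mathbb P(t_m>t)$, where we take $m=\lfloor t/(2\mathbb EL_1)\rfloor$. At time $t_N$ the chain $Q^{S\setminus\{i\}}$ is empty. ∎

**Lemma A.1.** *Let $S$ be a core and $i\in S$. For every sufficiently large $\ell$ there is $\kappa>0$ such that, for large $t$,*
$$\mathbb P\bigl(\ell+Z_i(s)\ge K\text{ for all }s\le t\bigr)\ge\kappa t^{-1/2},\qquad\mathbb P\bigl(Z_i(t)\ge\sqrt t\bigr)\ge\kappa .$$

*Proof.* If $d_i(S)>0$, both bounds follow from the strong law. Suppose that $d_i(S)=0$. Since $\mathbb P(X_1=1)>0$, the variance $\sigma^2$ of $X_1$ is positive. The regenerative central limit theorem gives the second bound.

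Let $G_m=\ell+Z_i(t_m)$. Let $N$ be the first $m$ such that $\ell+Z_i<K$ somewhere in $(t_{m-1},t_m]$. A nondegenerate centered walk with finite variance, started at $\ell\ge1$, stays positive for $m$ steps with probability at most $C\ell/\sqrt m$ [11, Section 5.1]. Hence
$$\mathbb P(N>m)\le C\ell/\sqrt m.\tag{3}$$

We have $\mathbb P(L_N>x)\le\mathbb P(N>m)+m\mathbb P(L_1>x)$. Taking $m=\lceil e^{\theta x}\rceil$ with $\theta$ small bounds this by $C\ell e^{-\kappa x}$. So $\mathbb EL_N=O(\log\ell)$.

Since $G_N\le K+L_N$, optional stopping gives, for large $\ell$,
$$\mathbb E[G_m;N>m]\ge\ell-K-\mathbb EL_N\ge\ell/2.$$
By (3), $\mathbb EG_{N\wedge m}^2=\ell^2+\sigma^2\mathbb E(N\wedge m)=O(\sqrt m)$ for fixed $\ell$. The Cauchy–Schwarz inequality now gives $\mathbb P(N>m)\ge\kappa/\sqrt m$. Finally, $t_m\ge m$. ∎

*Proof of Theorem 3.1.* There is a nonempty core $S$. By Lemma 3.1, all the events in Lemma A.1 are increasing in the independent variables $A$ and $\xi$. Harris's inequality [7] says that such events are positively correlated. Their intersection over $i\in S$ therefore has probability at least $\kappa t^{-|S|/2}$.

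Start $Q$ at the state $y$ that equals $\ell$ on $S$ and $0$ elsewhere. On this intersection, up to time $t$, the chain equals $\ell+Z_i$ on $S$ and equals $Q^S$ off $S$. So for large $t$,
$$\mathbb P_y\bigl(\tau>t,\ |Q(t)|\ge\sqrt t\bigr)\ge\kappa t^{-U/2}.$$
Since $y$ can be reached from $0$ before time $\tau$, part 1 follows. For part 2, sum this bound over $x^2\le t\le2x^2$ and use
$$\pi(|q|\ge x)=\pi(0)\sum_t\mathbb P_0(\tau>t,\ |Q(t)|\ge x).$$

For part 3, first increase the arrival rates in $S$. This leaves $Q^S$ unchanged and makes every $d_i(S)$ positive. By the strong law, for large $\ell$ the chain started at $y$ has positive probability of never emptying. Increasing the other arrival rates only increases $Q$. ∎

## Appendix B. Proof of Theorem 4.1.

We choose a small absolute constant $\varepsilon$, then $T$, and then $H$.

### B.1. One block of $T$ slots.

Let $\Gamma$ be the number of jobs in the auxiliary queues. With sums over the arcs $e=(w'\to w)$, put
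$$f_w^-=g_w-\sum_ek_e\mathbf 1\{q_{w'}\ge h_e\},\qquad f_w^+=g_w-\sum_ek_e\mathbf 1\{q_{w'}\ge3h_e\}.$$
Let $\chi$ equal $0$ on $[0,3T]$, equal $1$ on $[M,\infty)$, and be linear in between. Put $\varphi(x)=\int_0^x\chi$, so that $|\varphi(x)-x|\le M$.

**Lemma B.1.** *Let primes denote values $T$ slots later. With $C$ independent of $T$ and $H$, from every state,*
$$\begin{aligned}
\mathbb E[q_w'-q_w]&\ge\delta Tf_w^--C(1+\Gamma\wedge T),\\
\mathbb E[\varphi(q'_w)-\varphi(q_w)]&\le\delta T\chi(q_w)f_w^++C(1+\Gamma\wedge T),\\
\mathbb E[\Gamma'-\Gamma]&\le C-(\Gamma\wedge T)/8 .
\end{aligned}$$

*Proof.* Each auxiliary queue is dominated by a single-server queue with arrival rate $1/4$ and service rate $1/2$. From length $x$, its mean after $T$ slots is at most $(x-T/8)^++C$. Summing gives the third bound.

The expected number of completions on slow links in the block is at most $1/T$. Suppressing them changes the first two expectations by $O(1)$. After this suppression each gate–rival pair is ideal, and a main queue gains at most one job and loses at most two per slot. By Lemma 4.1:

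* If $q_{w'}<h_e$, the source leaves the input server of $e$ free throughout the block.
* If $q_{w'}\ge3h_e$, the source holds that server throughout the block.
* If $q_w\ge3T$, then $w$ uses an output server whenever the corresponding gate is empty.

If its input server is always free or never free, an ideal pair merges with a stationary copy once the two dominating queues are simultaneously empty. This takes expected time $O(1+\Gamma)$. The expected number of slots in which the gate is nonempty is thus $\theta_0T$ or $\theta_1T$, respectively, up to $O(1+\Gamma\wedge T)$. By the monotonicity noted in Section 4.2, it lies between these values for any behavior of the input server.

Substituting the definitions of $\lambda_w$ and $m_e$ gives the first bound. When $q_w\ge3T$, it also gives $\mathbb E[q'_w-q_w]\le\delta Tf^+_w+C(1+\Gamma\wedge T)$. The second bound follows from Taylor's formula, since $\varphi''\le2/M$ and $(q_w'-q_w)^2\le4M$. ∎

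The increments in Lemma B.1 have exponential moments bounded in terms of $T$ alone, because the total slow rate is at most $1$.

The schedule depends only on $q\wedge K$ and is unique, so small perturbations of the parameters leave it unchanged. The law of a block's increments is then continuous in the parameters, uniformly in the state. Hence Lemma B.1 and the exponential moment bound survive, with their constants increased by $1$. Apart from these bounds, we use below only the per-slot limits on arrivals and departures and the positive probability of specified finite paths. The perturbation statement therefore needs no separate proof.

### B.2. Sample path estimates.

From now on, time is counted in blocks, and $w(t)$ is the length of main queue $w$ divided by $\delta T$. Constants in $O(\cdot)$ may depend on $T$ but not on $H$. The constant $C_0$ is absolute.

Consider the nine Doob martingales of $q_w$, $\varphi(q_w)$ and $\Gamma$. An interval of length $L$ that starts at a stopping time is *typical* if none of them oscillates by more than $L^{2/3}$ on it. The exponential maximal inequality gives
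$$\mathbb P(\text{not typical})\le Ce^{-\kappa L^{1/3}},\tag{4}$$
uniformly in the past and in $H$.

Let $D\ge1$, and suppose that the oscillations on $[s,t]$ are $O(D)$. For large $T$, the drift of $\Gamma$ is at most $-1$ when $\Gamma\ge T$. Looking back to the last time that $\Gamma<T$ gives
$$\Gamma(t)\le(\Gamma(s)-(t-s))^++O(D).\tag{5}$$

Call an interval *$D$-regular* if both $\Gamma$ and the oscillations are $O(D)$ on it. There the third bound of Lemma B.1 gives $\sum_{s\le r<t}(\Gamma(r)\wedge T)\le8C(t-s)+O(D)$. For large $T$, the other two bounds then give, for all $s\le t$ in the interval,

$$w(t)-w(s)\ge\sum_{s\le r<t}f_w^-(r)-\varepsilon(t-s)-O(D),\tag{6}$$

$$w(t)-w(s)\le\sum_{s\le r<t}\chi(q_w(r))f_w^+(r)+\varepsilon(t-s)+O(D).\tag{7}$$

We use the following terms.

* A main queue is *high* if it has at least $3M$ jobs.
* An arc is *on* if its source has at least $3h_e$ jobs.
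* A main queue is *held* if some incoming arc is on. In that case $f_w^+\le-2$.
* A main queue is *silent* on an interval if it starts at $O(D)$ and is held throughout.

**Lemma B.2.** *Let $[s,t]$ be $D$-regular.*

*(a) If $w$ is held on $[s,t)$, then $w(t)\le(w(s)-(2-\varepsilon)(t-s))^++O(D)$. Moreover, $q_w\ge M$ at no more than $w(s)+\varepsilon(t-s)+O(D)$ times in $[s,t)$.*

*(b) Suppose that each arc into $w$ is either on throughout $[s,t)$ or has a silent source. Let $f$ be $g_w$ minus the strengths of the arcs that are on throughout. If $f>0$, or if $w$ is high throughout, then*
$$|w(t)-w(s)-f\,(t-s)|\le C_0\varepsilon(t-s)+O(D).$$

*Proof.* For the first claim in (a), apply (7) from the last time that $q_w<M$, or from $s$ if there is none. For the second, apply (7) on $[s,t]$ and use $w(t)\ge0$. For (b), combine (6) and (7), and use (a) to count the times at which a silent source has at least $M$ jobs. ∎

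In case (b) we say that $w$ moves *at rate* $f$.

### B.3. Three phases.

Within a $D$-regular interval, the following phases succeed one another cyclically. The end of each supplies the starting condition of the next. A phase may have length zero.

**Phase 1** starts with $a,b=O(D)$ and lasts while $u$ is high. Here $a$ and $b$ are silent, so $v$ grows at rate $1$ and is high after $O(D)$ steps. From then on $u$ falls at rate $2$.

**Phase 2** starts with $u=O(D)$ and lasts while $v$ is high. Here $u$ is silent. We show that $v$ falls however the contest between $a$ and $b$ goes.

Among the first $r$ steps, let $N_a$ and $N_b$ count those at which $a$ and $b$ are high. Let $r'\le r$ be the last step at which $a$ is not high, or $0$ if there is none. Applying (6) to $a$ up to $r'$ gives $r'\le4N_b+4\varepsilon r+O(D)$. Since $N_a\ge r-r'-1$,
$$N_a+4N_b\ge(1-4\varepsilon)r-O(D).$$
By (7), the change in $v$ over these steps is at most
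$$r-3N_a-12N_b+\varepsilon r+O(D)\le-(2-13\varepsilon)r+O(D).$$

**Phase 3** starts with $v=O(D)$ and lasts while $a$ or $b$ is high. Here $v$ is silent, so $u$ grows at rate $1$ and is high after $O(D)$ steps. From then on $a$ and $b$ are held. The phase ends with $v,a,b=O(D)$.

In particular, a phase that starts in state $q$ lasts $O(|q|+D)$ steps.

### B.4. One cycle.

A state is *clean of size $z$* if $u=z$ and $v,a,b,\Gamma\le z^{3/4}$.

**Lemma B.3.** *For every $\eta>0$ there are $H$, $z_0$ and $p_0>0$ such that the following hold from every clean state of size $z\ge z_0$.*

*(a) With probability at least $1-\eta$, a clean state of size at most $z/2$ is reached within $O(z)$ steps.*

*(b) With probability at least $p_0$, a clean state of size at least $2z$ is reached before the system empties.*

*Proof.* Write $x\approx x'$ when $|x-x'|\le C_0\varepsilon z+o(z)$, where $C_0$ may be enlarged. Fix a large constant $m$.

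*Step 1: the descent of $u$.* Let $z_j=2^{-j}z$, and let $J$ be the last index with $z_J\ge m$. Let $\sigma_j$ be the first time that $u\le z_j$. Assume that $[\sigma_j,\sigma_j+z_j]$ is typical for every $j<J$. By (4), this fails with a probability that tends to $0$ as $m\to\infty$, uniformly in $z$ and $H$.

By (5), the interval $[0,z]$ is $z^{3/4}$-regular. The description of Phase 1 shows that $v$ is high from time $O(z^{3/4})$ until $\sigma_J$, and that $v(\sigma_J)\approx z/2$.

We claim that $z_j-u$, $a$, $b$ and $\Gamma$ are all at most $z_j^{3/4}$ at time $\sigma_j$. This holds for $j=0$. If it holds for $j<J$, then $[\sigma_j,\sigma_j+z_j]$ is $z_j^{3/4}$-regular. As $u$ falls at rate $2$, we get $z_j/5\le\sigma_{j+1}-\sigma_j\le z_j/3$.

By (5), this interval is $z_j^{2/3}$-regular after its first $O(z_j^{3/4})$ steps. The queues $a$ and $b$ are held, so they are $O(z_j^{2/3})$ after a further $O(z_j^{3/4})$ steps. By (6), $u$ undershoots $z_{j+1}$ by $O(z_j^{2/3})$. For large $m$ this proves the claim for $j+1$.

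At time $\sigma_J$ we therefore have $u,a,b,\Gamma\le2m$. Reset the time to $0$. Let $\mathcal G$ be the event that $[0,L]$ is typical for every integer $L\ge m$. By (4), its probability tends to $1$ as $m\to\infty$. On $\mathcal G$, each interval $[0,t]$ is $(m+t^{2/3})$-regular. Steps 2 and 3 concern the period during which $v$ stays high, so that $u$ is held.

*Step 2: on $\mathcal G$, queue $a$ wins.* Let $N(t)$ count the times before $t$ at which $q_b\ge H$. By (6) and Lemma B.2(a),
$$a(t)\ge(1-4\varepsilon)t-4N(t)-O(m+t^{2/3}).\tag{8}$$
Take $t'$ to be a large multiple of $m$, and $t''$ a large multiple of $t'$. A block brings at most $T$ arrivals to $b$, so we can now fix $H$ so large that $N(t'')=0$. Then (8) gives $a(t)\ge t/2$ on $[t',t'']$, so $a$ is high there.

Let $t>t''$, and suppose that $a$ is high on $[t',t)$. Then $b$ is held on that interval, so $N(t)\le\varepsilon t+O(t'+t^{2/3})$. Again (8) gives $a(t)\ge t/2$. By induction, $a$ is high from $t'$ until $v$ ceases to be high.

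*Step 3: queue $b$ wins with probability bounded below.* After Step 1, require that for a fixed number of blocks, $b$ receives a job in every slot while nothing else arrives and nothing departs. This has a positive probability independent of $z$. It makes $q_b$ exceed $3H$ by any prescribed constant.

Reset the time again, and require $\mathcal G$. As long as $q_b\ge3H$, both $a$ and $u$ are held. By (6) and Lemma B.2(a),
$$b(t)\ge b(0)+100t-O(m+t^{2/3})\ge b(0)-O(m).$$
If the prescribed constant is large enough, $q_b\ge3H$ persists until $v$ ceases to be high.

*Step 4: the rest of the cycle.* Let $z$ be large compared with all the constants chosen so far. On $\mathcal G$, the next $5z$ steps are $z^{2/3}$-regular. In each of Phases 2 and 3, the loser is silent after $O(z^{2/3})$ steps. Lemma B.2(b) gives the following.

* If $a$ wins, $v$ falls at rate $2$ while $a$ grows at rate $1$, to $a\approx z/4$. Then $a$ falls at rate $2$ while $u$ grows at rate $1$, to $u\approx z/8$.
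* If $b$ wins, $v$ falls at rate $11$ while $b$ grows at rate $132$, to $b\approx6z$. Then $b$ falls at rate $2$ while $u$ grows at rate $1$, to $u\approx3z$.

At the end $v,a,b,\Gamma=O(z^{2/3})$, so the state is clean. At every step some main queue is of order $z$. A block has at most $KT$ departures, so the system never empties. Taking $\varepsilon$ small and $m$ large completes the proof. ∎

### B.5. Conclusion.

*Finite moments.* Start from any state with $|q|=n$ large. With probability $1-o(1)$, an initial interval whose length is a fixed large multiple of $n$ is typical. By (5), it is $n^{2/3}$-regular after $n$ steps.

While $u$, $v$ and one of $a,b$ are all high, $u$ falls. So within $O(n)$ steps, the starting condition of some phase holds. After at most three phases, we have $u=O(n)$ and $v,a,b,\Gamma=O(n^{2/3})$. Unless $|Q|\le n/2$ already, this state is clean. A bounded number of applications of Lemma B.3(a) then brings $|Q|$ down to $n/2$.

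Hence there are constants $C_1$ and $C_2$, independent of $H$, with the following property. Let $\nu$ be the first slot with $|Q|\le n/2$, capped at $C_1n$. Then $|Q(\nu)|\le n/2$ with probability at least $1-C_2\eta-o(1)$. Also, $|Q(t)|\le(1+18C_1)n$ for $t\le\nu$. Choose $\eta$ small in terms of $p$, and $H$ accordingly. For large $n$,
$$\mathbb E|Q(\nu)|^{p+1}\le\tfrac34n^{p+1},\qquad\sum_{t<\nu}(1+|Q(t)|)^p\le Cn^{p+1}.$$

Iterating, the expected sum of $(1+|Q|)^p$ up to entrance into a large finite set is finite from every state. This expectation serves as $V$ in the first criterion of Section 2.1. So the chain is positive recurrent and $\pi(|q|^p)<\infty$.

*Polynomial lower bounds.* A clean state of size at least $z_0$ can be reached from $0$ before time $\tau$. By Lemma B.3(b), size $2^jz_0$ is then reached before $\tau$ with probability at least $p_0^j$. With $\beta=\log_2(1/p_0)$,
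$$\mathbb P_0\Bigl(\max_{t<\tau}|Q(t)|\ge x\Bigr)\ge\kappa x^{-\beta}.$$
The left side is at most $\pi(|q|\ge x)/\pi(0)$. It is also at most $\mathbb P_0(\tau>x/18)$. ∎

## Appendix C. Proof of Theorem 5.1.

Call a probability *negligible* if it is $o(t^{-k})$ for every $k$. Since $|Q(t)-Q^*(t)|=O(t)$, it suffices to show that $\mathbb P(Q(t)\ne Q^*(t))$ is negligible.

*The estimates become accurate.* Draw the exploration coin and the random pair in every slot, whether or not they are used. Suppose that some pair has fewer than $(s/2)^{1/3}$ trials at time $s$. Then exploration was enabled throughout $[s/2,s)$.

In that interval, the pair $(i,j)$ is tried whenever the coin succeeds, $(i,j)$ is drawn, and queue $i$ had an arrival in the previous slot. These events are independent, and their probabilities sum to at least $\kappa\sqrt s$. So the shortage has probability at most $Ce^{-\kappa\sqrt s}$.

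The outcome of a scan depends only on the relative order of links that share an endpoint. Pairs that are not links have estimate zero. By Hoeffding's inequality and a union bound, every non-exploring slot after time $\sqrt t$ therefore uses the links prescribed by the benchmark rule, except with negligible probability. We may thus analyze the modified policy for which this is always so.

*The system empties often.* Let $V(0)=1$ and $V(q)=\mathbb E_qe^{\theta\tau}$ for $q\ne0$, computed under the benchmark. By Theorem 3.3 and (2), $e^{\theta|q|/K}\le V(q)\le Ce^{C|q|}$. Also, $PV=e^{-\theta}V$ away from $0$, and $V$ is nondecreasing by Lemma 3.1.

Under the benchmark, a slot has no departures with probability bounded below. So under any schedule,
$$\mathbb E_qV(Q(1))\le\mathbb EV(q+A)\le C\,PV(q).$$
After time $\sqrt t$, the exploration probability is at most $t^{-1/4}$. For large $t$, the modified policy thus contracts $V$ by a factor $e^{-\theta/2}$ in conditional mean away from $0$, and the conditional mean from $0$ is bounded.

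At time $\lceil\sqrt t\rceil$ we have $V\le e^{C\sqrt t}$. It follows that, except with negligible probability, $Q$ visits $0$ at least $\kappa t$ times before $t/3$. Likewise, both $|Q|$ and $|Q^*|$ are at most $\sqrt t$ at time $\lfloor t/2\rfloor$.

*Exploration stops.* After each visit to $0$, with probability bounded below, the next $K$ slots produce the state $Ke_i$ and the following slot does not explore. That slot tries every pair $(i,j)$. Apply this at every $(K+1)$st visit. Except with negligible probability, every pair has at least $\kappa t$ trials by time $\lfloor t/2\rfloor$. There is then no exploration from that time until $t$.

*The systems merge.* From time $\lfloor t/2\rfloor$ to $t$, both systems follow the benchmark rule. By Lemma 3.1, both lie below a benchmark chain started from their coordinatewise maximum, which has at most $2\sqrt t$ jobs. By (2), this chain empties before time $t$, except with negligible probability. From that moment $Q=Q^*$. ∎

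## References.

[1] S. Aspandiiarov, R. Iasnogorodski, M. Menshikov. Passage-time moments for nonnegative stochastic processes and an application to reflected random walks in a quadrant. *Ann. Probab.* 24 (1996).

[2] S. Borst, M. Jonckheere, L. Leskelä. Stability of parallel queueing systems with coupled service rates. *Discrete Event Dyn. Syst.* 18 (2008). Revised version: arXiv:1001.1560.

[3] M. Elowitz, S. Leibler. A synthetic oscillatory network of transcriptional regulators. *Nature* 403 (2000).

[4] G. Fayolle, V. Malyshev, M. Menshikov. *Topics in the Constructive Theory of Countable Markov Chains.* Cambridge University Press, 1995.

[5] D. Freund, T. Lykouris, W. Weng. The transient cost of learning in queueing systems. arXiv:2308.07817.

[6] D. Gamarnik, S. Meyn. On exponential ergodicity of multiclass queueing networks. *Queueing Syst.* 65 (2010).

[7] T. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56 (1960).

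[8] I. Ignatyuk, V. Malyshev. Classification of random walks in $\mathbb Z_+^4$. *Selecta Math.* 12 (1993).

[9] H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131 (1973).

[10] S. Krishnasamy, A. Arapostathis, R. Johari, S. Shakkottai. On learning the $c\mu$ rule in single and parallel server networks. arXiv:1802.06723.

[11] G. Lawler, V. Limic. *Random Walk: A Modern Introduction.* Cambridge University Press, 2010.

[12] S. Meyn, R. Tweedie. *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press, 2009.

[13] S. Popov. Recurrence and transience of open Jackson networks with balanced nodes. arXiv:2609.31183.

[14] R. Rao, A. Ephremides. On the stability of interacting queues in a multiple-access system. *IEEE Trans. Inform. Theory* 34 (1988).

[15] A. Rybko, A. Stolyar. Ergodicity of stochastic processes describing the operation of open queueing networks. *Problems Inform. Transmission* 28 (1992).

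[16] T. Stahlbuhk, B. Shrader, E. Modiano. Learning algorithms for minimizing queue length regret. arXiv:2005.05206.

[17] W. Szpankowski. Stability conditions for some distributed systems: buffered random access systems. *Adv. Appl. Probab.* 26 (1994).
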